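\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dep}{depth}

\title{Learning a Latent Simplex in Input-Sparsity Time\\ with Optimal Error and No Singular Value Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

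\begin{document}
\maketitle

\begin{abstract}
In the latent simplex problem, the columns of $A\in\R^{d\times n}$ are points of an unknown $k$-vertex simplex, moved by a perturbation of spectral norm at most $\sigma\sqrt n$. A $\delta$ fraction of the unperturbed points lie near each vertex, and the vertices have relative separation $\alpha$. Bakshi, Bhattacharyya, Kannan, Woodruff and Zhou (ICLR 2021) recover the vertices to error $O(k^4\sigma/(\alpha\sqrt\delta))$ in input-sparsity time. They need a noise bound that shrinks as $k^{-9}$, as well as an assumption on the singular values of $A$.

We remove the singular value assumption and both powers of $k$. Our algorithm takes $\tO(\nnz(A)+(n+d)\poly(k))$ time and has error $O(\sigma/(\alpha\sqrt\delta))$. It works whenever $\sigma/\sqrt\delta$ is below a small constant times the separation of the vertices. The error and the noise threshold are both optimal up to constants. In the same time, we learn any latent $k$-vertex polytope to Hausdorff distance $O(\sigma/\sqrt\delta)$, with no separation assumption.

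The algorithm does not need a constant-factor spectral low-rank approximation of $A$. It clusters short sketches of the columns and uses the cluster averages to build a subspace that passes near every vertex. It then denoises a small set of columns in that subspace by convex programming.
\end{abstract}

\section{Introduction}

We revisit the problem of recovering the vertices $M_1,\dots,M_k\in\R^d$ of a simplex $\cK$ from perturbed copies of $n$ of its points. Only the spectral norm of the perturbation is controlled, so an individual observation may be far from $\cK$. Bhattacharyya and Kannan~\cite{BK20} introduced this problem as a common abstraction of topic models, mixed membership block models and adversarial clustering. They solved it in time roughly $k\cdot\nnz(A)$, where $\nnz(A)$ counts the nonzero entries of the data matrix. Bakshi, Bhattacharyya, Kannan, Woodruff and Zhou~\cite{BBKWZ21} removed the factor $k$ at the price of an additional assumption. We first state the model in the weaker form that we need.

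\begin{definition}[Latent Simplex Model]\label{def:model}
Let $\cK=\conv(M_1,\dots,M_k)$ and $R=\max_\ell\|M_\ell\|$. Let $P\in\R^{d\times n}$ have columns $p_1,\dots,p_n\in\cK$. We observe a matrix $A$ with $\|A-P\|_2\le\sigma\sqrt n$, where $\sigma>0$. For a parameter $\delta\in(0,1)$, put
\[\eta=\sigma/\sqrt\delta .\]
We assume the following.
\begin{enumerate}
\item \textbf{Well-Separateness.} Each $M_\ell$ is at distance at least $\alpha R$ from the span of the other vertices.
\item \textbf{Proximate Latent Points.} For each $\ell$ there is a set $S_\ell$ of at least $\delta n$ indices $j$ with $\|p_j-M_\ell\|\le4\eta$.\footnote{This is the radius in \cite{BK20} and in the proofs of \cite{BBKWZ21}. Definition 1.1 of the latter prints it as $4\sigma/\delta$.}
\item \textbf{Spectrally Bounded Perturbation.} $\eta\le c\,\alpha R$, for a sufficiently small absolute constant $c>0$.
\end{enumerate}
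\end{definition}

The model of \cite{BBKWZ21} is more restrictive in two ways. In place of (3), it requires $\eta\le c\,\alpha^2\min_\ell\|M_\ell\|/k^9$. It also includes the \emph{Significant Singular Values} assumption: for some $\phi\le\nnz(A)/(n\poly(k))$,
\begin{equation}\label{eq:ssv}
\sigma_k(A)>\phi\,\sigma_{k+1}(A)\qquad\text{and}\qquad\|A-A_k\|_F^2\le\phi\,\|A-A_k\|_2^2 ,
\end{equation}
where $A_k$ is the best rank-$k$ approximation of $A$. Under these hypotheses, their main theorem gives error $300k^4\eta/\alpha$ with probability $1-O(1/\sqrt k)$, in time $\tO(\nnz(A)+(n+d)\poly(k/\phi))$.\footnote{$\tO$ hides factors polylogarithmic in $n,d,k$ and $1/\alpha$. Section~\ref{sec:prelim} describes the model of computation.} Our main result is the following.

\begin{theorem}[Optimal Recovery in Input-Sparsity Time]\label{thm:main}
There is an algorithm that takes $k\ge2$, $\delta$ and a matrix $A$ satisfying Definition~\ref{def:model}, and has the following guarantee with probability at least $1-(n+d)^{-10}$. It runs in time $\tO(\nnz(A)+(n+d)\poly(k))$ and returns vectors $\widehat M_1,\dots,\widehat M_k$ such that, after reordering,
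\[\|\widehat M_\ell-M_\ell\|=O\Big(\frac{\sigma}{\alpha\sqrt\delta}\Big)\qquad\text{for all }\ell\in[k].\]
\end{theorem}

The algorithm is not told $\sigma$ or $\alpha$. Theorem~\ref{thm:lower} shows that neither the error nor assumption (3) can be improved by more than a constant factor, even with unlimited running time. Most of the work goes into a statement that needs no separation. Here $d_H$ denotes Hausdorff distance.

\begin{theorem}[Learning a Latent Polytope]\label{thm:haus}
Let $M_1,\dots,M_k$ be arbitrary, and keep only assumption (2) of Definition~\ref{def:model}. Given $A$, $k$ and $\delta$, one can compute in time $\tO(\nnz(A)+(n+d)\poly(k))$ a set $Q$ of $\tO(\poly(k))$ points such that $d_H(\conv Q,\cK)=O(\eta)$ with probability at least $1-(n+d)^{-10}$.
\end{theorem}

The best dependence on $k$ in a noise condition for this model that we know of is due to Bhattacharyya, Kannan and Kumar~\cite{BKK23}. They consider a polytope of diameter $\Delta$ in which each vertex is at distance at least $\alpha\Delta$ from the \emph{convex hull} of the others. If $\eta\le c\alpha^2\Delta/\sqrt k$, they find every vertex to error $\alpha\Delta/10$, using a rank-$k$ SVD and $k^{\poly(1/\alpha)}$ linear optimizations. We improve the noise condition, the error and the running time in that setting as well.

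\begin{corollary}[Convexly Separated Vertices]\label{cor:convex}
In the setting of Theorem~\ref{thm:haus}, let $k\ge2$ and $\Delta=\diam\cK$. Suppose that each $M_\ell$ is at distance at least $\alpha\Delta$ from the convex hull of the others, and that $\eta\le c\alpha^2\Delta$. Then the conclusion of Theorem~\ref{thm:main} holds.
\end{corollary}

Our estimates are general vectors, whereas those of \cite{BK20,BBKWZ21} are averages of $\delta n$ columns. Our constants and the degree of $\poly(k)$ are large, and we have not tried to optimize them.

\section{Connection to Stochastic Models}

We refer to \cite{BK20,BBKWZ21} for the reductions from stochastic models to the latent simplex problem. Theorem~\ref{thm:main} applies to every instance covered by those papers. Here we indicate what the weaker hypotheses add.

\subsection{Topic Models}
The vertices are word distributions, and column $j$ of $A$ is the empirical distribution of $w$ words drawn from $p_j$. The columns of $A-P$ are independent, have squared norm at most $2$, and have covariance at most $I/w$. By Fact~\ref{fact:chernoff} below, we may take $\sigma^2=O(1/w)$ once $n\ge w\log(n+d)$. For a given $\delta$, assumption (3) then holds for documents of length $O(1/(\delta\alpha^2R^2))$. With the same estimate of $\sigma$, the earlier noise condition asks for documents that are longer by a factor of order at least $k^{18}/\alpha^2$.

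\subsection{Mixed Membership Stochastic Block Models}
Now $A$ is the $0/1$ adjacency matrix of a bipartite graph, and $P$ holds the edge probabilities. Here \eqref{eq:ssv} is a serious restriction. Suppose that the edge probabilities are at most $1/2$, that $\sigma^2\le1/8$, and that $\nnz(A)>2kn$. Then $\|A-P\|_F^2\ge\nnz(A)/4$. The matrices $A-A_k$ and $A-P$ differ by a matrix of rank at most $2k$, and $\|A-A_k\|_2^2\le\sigma^2n$. Hence
\[\frac{\|A-A_k\|_F^2}{\|A-A_k\|_2^2}\ge\frac{\nnz(A)/4-2k\sigma^2n}{\sigma^2n}>\frac{\nnz(A)}{n},\]
and no admissible $\phi$ satisfies \eqref{eq:ssv}. Theorem~\ref{thm:main} gives input-sparsity time for these instances whenever (1)--(3) hold.

\subsection{Adversarial Clustering}
The vertices are cluster means. An adversary may move latent points anywhere in $\cK$, provided that $\delta n$ of them stay near each mean. For constant $\alpha$, we recover the means to error $O(\sigma/\sqrt\delta)$ from a separation of the same order. Diakonikolas, Kane, Kongsgaard, Li and Tian~\cite{DKK22} cluster bounded-covariance mixtures at nearly this separation in time $O(n^{1+\epsilon}d)$ for $k\le d$. They allow a small fraction of arbitrary outliers. In our model, almost all of the points may lie between the clusters.

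\section{Preliminaries}\label{sec:prelim}

Put $m=\lceil\delta n\rceil$, $E=A-P$ and $N=n+d+k$. Then $\|E\|_2\le\eta\sqrt m$, and we may assume $|S_\ell|=m$. For a matrix $B$, we write $b_j$ for its $j$-th column, $B[S]$ for the submatrix of columns indexed by $S$, and $B_S$ for the average of those columns. ``With high probability'' means with probability $1-N^{-C}$, where the constant $C$ is large enough for all union bounds below.

We count arithmetic operations on real numbers. The algorithm also solves linear, quadratic and semidefinite programs of size $\poly(k\log N)$, which we treat as solved exactly in polynomial time. Each use tolerates errors of order $\eta$. An approximate solver would contribute a factor polylogarithmic in the precision, and only to the term $(n+d)\poly(k)$. We call a procedure \emph{fast} if its expected running time is $\tO(\nnz(A)+(n+d)\poly(k))$.

\begin{definition}[Smoothed Polytope \cite{BK20}]
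For $s>0$, let $\Lambda_s$ be the set of probability vectors with all entries at most $1/s$. Let $\cC_s(B)=\{Bz:z\in\Lambda_s\}$.
\end{definition}

For integer $s$, this is the convex hull of the averages $B_S$ with $|S|=s$. Every $z\in\Lambda_s$ has $\|z\|\le1/\sqrt s$. This gives the subset smoothing bounds of \cite{BK20}:
\begin{equation}\label{eq:smooth}
\|Ez\|\le\eta\sqrt{m/s}\quad(z\in\Lambda_s),\qquad
\|A_T-M_\ell\|\le4\eta+\eta\sqrt{m/|T|}\quad(\emptyset\ne T\subseteq S_\ell).
\end{equation}

We use four standard tools.

\begin{fact}[Matrix Chernoff \cite{Tro12}]\label{fact:chernoff}
Let $X_j$ be independent positive semidefinite matrices of order at most $N$, with $\|X_j\|_2\le\tau$. Let $\Sigma=\sum_j\mathbb EX_j$. With high probability,
\[\tfrac12\Sigma-O(\tau\log N)I\preceq\sum_jX_j\preceq\tfrac32\Sigma+O(\tau\log N)I.\]
\end{fact}
To obtain this form from \cite[Theorem 1.1]{Tro12}, add $O(\log N)$ deterministic summands $\tau I$ and normalize the expectation to the identity.

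\begin{fact}[Johnson--Lindenstrauss \cite{JL84}]\label{fact:jl}
For any constant $\beta>0$, a scaled Gaussian matrix with $O(\log N)$ rows preserves the norms of $N^{O(1)}$ fixed vectors up to a factor $1\pm\beta$, with high probability.
\end{fact}

For a subspace $\cU$, let $\Pi_\cU$ be the projection onto its orthogonal \emph{complement}.

\begin{fact}[Low-Rank Approximation]\label{fact:lra}
Let $B$ have $d$ rows and at most $n$ columns.
\begin{enumerate}
\item[(a)] \cite{CW13} In time $\tO(\nnz(B)+(n+d)\poly(k))$, one can find $\cU$ of dimension $O(k)$ such that $\|\Pi_\cU B\|_F\le2\|B-B_k\|_F$ with probability $0.99$.
\item[(b)] \cite{HMT11} Randomized subspace iteration finds $\cU$ of dimension at most $k$ such that $\|\Pi_\cU B\|_2\le2\sigma_{k+1}(B)$ with high probability. It uses $O(k\log N)$ products of $B$ or $B^T$ with a vector, and $\tO((n+d)k^2)$ further time.
\end{enumerate}
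\end{fact}

\begin{fact}[SVRG \cite{JZ13}]\label{fact:svrg}
Let $\Psi$ be a $\mu$-strongly convex average of convex $L$-smooth functions $\Psi_i$. One epoch of SVRG halves the expected optimality gap. An epoch evaluates $\nabla\Psi$ once, and evaluates $O(L/\mu)$ gradients $\nabla\Psi_i$ for uniformly random $i$.
\end{fact}

\section{Technical Overview}

\paragraph{Our Techniques.}
Our budget allows only polylogarithmically many products of $A$ with a dense vector. However, the averages of $k$ \emph{disjoint} sets of columns can all be computed in one pass. We therefore look for a subspace $\cU$ that is built from such averages and passes within $O(\eta)$ of every vertex.

Project away from the current $\cU$, and rescale so that all vertices have norm at most $1$. We want a vector correlated with each vertex whose norm is close to $1$, since adding these vectors to $\cU$ shrinks the polytope by a constant factor. A natural attempt is to project the columns onto their top singular space and cluster them. Clustering needs only distances, and we can estimate these by applying the projection implicitly to $O(\log N)$ random vectors. The obstacle is that, in a $k$-dimensional projection, all the columns near one particular vertex may carry noise of norm $\eta\sqrt k$.

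We overcome this by recursion. Since the latent points have norm at most $1$, a set $W$ of columns has only $O(|W|/m)$ singular values of order $\sqrt m$ or more. After projection onto the corresponding directions, at most $|W|/5$ of \emph{all $n$ columns} have noticeable noise. Clustering therefore leaves behind a set $W'$ of at most $|W|/2$ long columns. We show that a long vertex with half of its columns in $W$ is either found or has half of its columns in $W'$. Because $W'$ is chosen from all $n$ columns, this fraction does not decay from level to level. So we lose no factor of $k$, or even of $\log k$.

\begin{framed}
\noindent\textbf{Algorithm 1: Learning a Latent Simplex with Optimal Error}\\[2pt]
\textbf{Input:} $A\in\R^{d\times n}$, $k$ and $\delta$.
\begin{enumerate}
\item Initialize $\cU$ by a Frobenius low-rank approximation. For $O(\log n)$ decreasing scales:
\begin{enumerate}
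\item Add to $\cU$ the top directions of a random block of columns (Lemma~\ref{lem:deflate}). Set $W=[n]$.
\item For $O(\log n)$ levels, sketch all columns in the top singular space of $\Pi_\cU A[W]$, group the long ones into cells, and let $W$ be the set of long columns left over.
\item Add all cell averages to $\cU$.
\end{enumerate}
Finish with one more application of Lemma~\ref{lem:deflate}.
\item Compute coordinates in $\cU$ by sampling columns or rows (Lemma~\ref{lem:coords}).
\item Select $\tO(\poly(k))$ columns (Lemma~\ref{lem:select}) and denoise them to get $Q$ (Lemma~\ref{lem:denoise}).
\item Find $k$ deep, pairwise disjoint caps of $\conv Q$ (Lemma~\ref{lem:caps}).
\end{enumerate}
\textbf{Output:} the top point of each cap.
\end{framed}

Inside $\cU$, we reduce to few columns and replace them with points of their own smoothed polytope, changing the matrix as little as possible in a norm that controls all large averages. The new points are close to $\cK$, and suitable averages of them are close to the vertices. This proves Theorem~\ref{thm:haus}. Finally, we locate the vertices using a norm adapted to the polytope. The Euclidean norm at this step would lead to the threshold $\alpha^2R$ in place of $\alpha R$.

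The algorithms of \cite{BK20,BBKWZ21,BKK23} instead optimize random linear functions over a smoothed polytope. A random direction in $k$ dimensions sees only about a $1/\sqrt k$ fraction of any distance. Indeed, \cite{BKK23} show that a loss of this order is unavoidable for deterministic polynomial-time algorithms that see only an approximate optimization oracle. We avoid that barrier by using individual columns.

Several of our components have earlier sources. Projection through ridge regression is due to Frostig, Musco, Musco and Sidford~\cite{FMMS16}. Clustering from sketches of an implicit spectral embedding appears in \cite{TPGV16,DKK22}, recursion on top singular spaces in \cite{LRV16}, and coarse approximation by uniform sampling in \cite{CLM15}. Our column selection adapts Clarkson's reweighting algorithm~\cite{Cla93}. The denoising program is a variant of the one that Steinhardt, Charikar and Valiant~\cite{SCV18} use for robust mean estimation. The last step begins with the robust loner test of Arora, Ge, Kannan and Moitra~\cite{AGKM12}, a version of which also appears in \cite{BKK23}.

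\section{Full Analysis}

We now analyze Algorithm 1, with the following goal.

\medskip
\noindent\textbf{Theorem~\ref{thm:main}} (Restated). \emph{Under Definition~\ref{def:model}, with probability at least $1-(n+d)^{-10}$, all $k$ vertices can be recovered to error $O(\eta/\alpha)$ in time $\tO(\nnz(A)+(n+d)\poly(k))$.}
\medskip

Assumptions (1) and (3) are not used until Section~\ref{sec:round}.

\subsection{A Subspace Close to Every Vertex}

Let $\rad(\cU)=\max_\ell\|\Pi_\cU M_\ell\|$. Our subspaces have dimension $\tO(k)$ and are stored as orthonormal bases. They only grow, so $\rad$ never increases. All iteration counts are bounded in advance. The time bounds in this subsection therefore hold even when the hypotheses on the scale $\rho$ fail.

We begin by removing the very large singular values.

\begin{lemma}[Coarse Deflation]\label{lem:deflate}
A fast procedure takes $\cU$ and returns a partition $J_1,\dots,J_k$ of $[n]$ and a subspace $\cU'\supseteq\cU$ with $\dim\cU'\le\dim\cU+k$. If $\rho\ge\max(\rad(\cU),\eta)$, then with high probability
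\[\|\Pi_{\cU'}A\|_2^2=O(k\rho^2m\log N),\qquad\|\Pi_{\cU'}A[J_i]\|_2^2=O(\rho^2m\log N)\quad\text{for all }i.\]
\end{lemma}
\begin{proof}
Put each column in an independent, uniformly random block. The columns of $B=\Pi_\cU A$ have norm at most $\rho+\eta\sqrt m\le2\rho\sqrt m$. By Fact~\ref{fact:chernoff}, for some $\nu=O(k\rho^2m\log N)$ and all $i$,
\[\tfrac12BB^T-\nu I\preceq k\,B[J_i]B[J_i]^T\preceq\tfrac32BB^T+\nu I.\]
Let $J$ be the block in which $A$ has the fewest nonzeros. Apply Fact~\ref{fact:lra}(b) to $B[J]$, and add the resulting subspace to $\cU$. Each product costs $O(\nnz(A)/k+n)+\tO(dk)$, so this is fast.

Since $P$ has rank at most $k$, we get $\|\Pi_{\cU'}A[J]\|_2\le2\eta\sqrt m$. Multiply the displayed inequalities by $\Pi_{\cU'}$ on both sides. The left inequality for $J$ gives the first claim. The right inequality then gives the second.
\end{proof}

Fix the constants
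\[\beta=10^{-4},\qquad\theta=\beta/4,\qquad C_0=20/\beta^2.\]
A \emph{phase} takes $\cU$ and a scale $\rho$. We will show that if $\rho\ge\max(\rad(\cU),C_0\eta)$, then it reduces the radius to at most $(1-\beta)\rho$. Assume this condition on $\rho$ through Lemma~\ref{lem:progress}.

The phase first replaces $\cU$ by the output of Lemma~\ref{lem:deflate}. Let $B,\bar P,\bar E,\bar M_\ell$ be the images of $A,P,E,M_\ell$ under $\Pi_\cU/\rho$. These stay fixed during the phase. With $\epsilon=\eta/\rho$,
\[\|\bar M_\ell\|\le1,\qquad\|\bar p_j\|\le1,\qquad\|\bar E\|_2\le\epsilon\sqrt m,\qquad\epsilon\le\theta\beta/5.\]

\begin{lemma}[Implicit Projection]\label{lem:filter}
For every $W\subseteq[n]$ with $|W|\ge m/2$, there is a matrix $0\preceq F\preceq I$ such that
\[\|(I-F)B[W]\|_2\le2\theta\sqrt m,\qquad\|F\|_F^2\le\frac{5|W|}{\theta^2m}.\]
Moreover, a fast procedure computes $y_1,\dots,y_n\in\R^{O(\log N)}$ such that, with high probability,
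\begin{equation}\label{eq:sketch}
\big|\|y\|-\|x\|\big|\le\beta\max(1,\|x\|)
\end{equation}
for all pairs $(x,y)=(Fb_j,y_j)$ and $(x,y)=(Fb_i-Fb_j,\,y_i-y_j)$.
\end{lemma}
\begin{proof}
Let $H=B[W]B[W]^T$, $\mu=\theta^2m$ and $G=H(H+\mu I)^{-1}$. Define $F=\psi(G)$, where
\[\psi(x)=\sum_{i>q/2}\binom qix^i(1-x)^{q-i}\]
and $q=O(\log N)$ satisfies $e^{-q/18}\le\theta/N$. The polynomial $\psi$ maps $[0,1]$ into itself. By Hoeffding's inequality, $\psi\le\theta/N$ on $[0,1/3]$ and $\psi\ge1-\theta/N$ on $[2/3,1]$. These intervals correspond to eigenvalues of $H$ that are at most $\mu/2$ and at least $2\mu$, respectively. Since $\|B[W]\|_2\le2\sqrt n$, we have $\|(I-F)B[W]\|_2\le\max(\sqrt{2\mu},2\theta\sqrt n/N)\le2\theta\sqrt m$.

If $\sigma_i(B[W])^2>\mu/2$, then $\sigma_i(\bar P[W])\ge(\theta/\sqrt2-\epsilon)\sqrt m\ge\theta\sqrt m/2$. As $\|\bar P[W]\|_F^2\le|W|$, there are at most $4|W|/(\theta^2m)$ such $i$. The remaining eigenvalues contribute at most $d(\theta/N)^2\le1\le|W|/(\theta^2m)$ to $\|F\|_F^2$.

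It remains to apply $F$ quickly. For a vector $g$, we have $Gg=g-x^*$, where $x^*$ minimizes the average of the $k$ functions
\[\Psi_i(x)=\frac k2\big\|B[W\cap J_i]^Tx\big\|^2+\frac\mu2\|x\|^2-\mu\ip gx .\]
The average is $\mu$-strongly convex, and its optimality gap at $0$ is at most $\mu\|g\|^2/2$. By Lemma~\ref{lem:deflate}, each $\Psi_i$ is $O(\mu k\log N)$-smooth. The gradient of a random $\Psi_i$ has expected cost $O(\nnz(A)/k+n)+\tO(dk)$, so an epoch of SVRG is fast. By Fact~\ref{fact:svrg} and Markov's inequality, $O(\log N)$ epochs give $Gg$ to error $N^{-C}\|g\|$ with high probability, for any desired constant $C$.

The absolute values of the coefficients of $\psi$ sum to at most $3^q=N^{O(1)}$. Hence, by computing $Gg,\dots,G^qg$ in turn, we obtain $Fg$ to any inverse polynomial accuracy. Do this for the rows of a matrix $\Gamma$ from Fact~\ref{fact:jl} with distortion $\beta/2$, and multiply the result by $B$. This gives vectors $y_j$ with $\|y_j-\Gamma Fb_j\|\le\beta/4$, which implies \eqref{eq:sketch}.
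\end{proof}

A \emph{level} of the phase takes a set $W$ with $|W|\ge m/2$ and computes the sketches $y_j$ of all $n$ columns. Call $j$ \emph{long} if $\|y_j\|\ge1-4\beta$. The level repeats the following step $O(k+\log N)$ times, stopping if no uncovered long index remains:
\begin{quote}
Choose a uniformly random uncovered long index $i$. The uncovered long indices $j$ with $\|y_i-y_j\|\le0.09$ form a new \emph{cell} and become covered.
\end{quote}
The level returns the set $W'$ of long indices that are still uncovered.

The phase starts from $W=[n]$ and passes each $W'$ to the next level. It stops when $|W|<m/2$, or after $\lceil\log_2n\rceil+2$ levels. It then adds $A_Z$ to $\cU$ for every cell $Z$ of every level. The cells within a level are disjoint, so the phase is fast. It adds $\tO(k)$ dimensions.

\begin{lemma}[Halving]\label{lem:halve}
With high probability, $|W'|\le|W|/2$.
\end{lemma}
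\begin{proof}
Call $j\in[n]$ \emph{clean} if $\|F\bar e_j\|\le\beta$. The number of indices that are not clean is at most
\[\frac{\|F\bar E\|_F^2}{\beta^2}\le\frac{\|F\|_F^2\,\epsilon^2m}{\beta^2}\le\frac{|W|}5.\]
Let $j$ be long and clean. By \eqref{eq:sketch}, $\|F\bar p_j\|\ge1-6\beta$. Write $\bar p_j=\sum_\ell\lambda_\ell\bar M_\ell$ as a convex combination. Then
\[\sum_\ell\lambda_\ell\|F\bar M_\ell-F\bar p_j\|^2=\sum_\ell\lambda_\ell\|F\bar M_\ell\|^2-\|F\bar p_j\|^2\le12\beta.\]
So $\|Fb_j-F\bar M_\ell\|\le\sqrt{12\beta}+\beta<0.04$ for some $\ell$. This divides the long clean indices into at most $k$ groups. Within a group, the sketches are at distance at most $0.09$ from each other. A step that chooses a clean index covers the rest of its group, so at most $k$ steps choose a clean index.

While at least half of the uncovered long indices are clean, each step chooses a clean one with probability at least $1/2$. By a Chernoff bound, with high probability this cannot last for all $O(k+\log N)$ steps. Thus at some point the uncovered set is empty, or fewer than half of its members are clean. It follows that $|W'|\le2|W|/5$.
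\end{proof}

Next we show that a vertex which is not passed to the next level is correlated with the span of the cell averages. Individual cells may be too small to have accurate averages, so the proof combines them.

\begin{lemma}[Progress in a Phase]\label{lem:progress}
With high probability, the phase ends with $\rad(\cU)\le(1-\beta)\rho$.
\end{lemma}
\begin{proof}
It suffices to consider $\ell$ with $\|\bar M_\ell\|>1-\beta$. The first $W$ contains $S_\ell$, and by Lemma~\ref{lem:halve} the last has fewer than $m/2$ elements. So at some level,
\[|S_\ell\cap W|\ge m/2>|S_\ell\cap W'|.\]
Let $F$ be the matrix of that level. By \eqref{eq:smooth}, $\|B_T-\bar M_\ell\|\le6\epsilon$ for every $T\subseteq S_\ell$ with $|T|\ge m/4$. Lemma~\ref{lem:filter} gives $\|(I-F)B_{S_\ell\cap W}\|\le2\sqrt2\,\theta$. Therefore, for every such $T$,
\begin{equation}\label{eq:keep}
\|(I-F)\bar M_\ell\|\le3\theta+6\epsilon\le\beta,\qquad\|FB_T-\bar M_\ell\|\le2\beta.
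\end{equation}
In particular, $\|FB_T\|>1-3\beta$. An index that is not long has $\|Fb_j\|<1-3\beta$, so $S_\ell$ contains fewer than $m/4$ such indices. Hence the set $T$ of covered indices in $S_\ell$ has $|T|\ge m/4$.

Let $Z(j)$ be the cell containing $j$, and put
\[v=\frac1{|T|}\sum_{j\in T}B_{Z(j)}.\]
This vector lies in the final subspace. It is a convex combination of columns of $B$, in which a column of cell $Z$ has weight $|T\cap Z|/(|T||Z|)\le4/m$. So $\|v\|\le1+2\epsilon$ by \eqref{eq:smooth}.

By \eqref{eq:sketch}, any two indices in a cell satisfy $\|Fb_i-Fb_j\|\le0.2$. Thus $\|Fv-FB_T\|\le0.2$, and \eqref{eq:keep} yields
\[\ip v{\bar M_\ell}=\ip{Fv}{\bar M_\ell}+\ip v{(I-F)\bar M_\ell}\ge(1-\beta)^2-(0.2+2\beta)-2\beta\ge\tfrac34.\]
The component of $\bar M_\ell$ along $v$ therefore has length at least $0.7$. The distance from $\bar M_\ell$ to the final subspace is at most $\sqrt{0.51}<1-\beta$.
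\end{proof}

\begin{lemma}[Proximity of the Subspace]\label{lem:subspace}
Step 1 of Algorithm 1 is fast. With probability $0.98$, it returns $\cU$ of dimension $\tO(k)$ such that
\[\rad(\cU)\le C_0\eta,\qquad\|\Pi_\cU A\|_2=O\big(\eta\sqrt{km\log N}\big).\]
\end{lemma}
\begin{proof}
Obtain $\cU_0$ from Fact~\ref{fact:lra}(a). Then $\|\Pi_{\cU_0}A\|_F\le2\|E\|_F\le2n\eta$. By Fact~\ref{fact:jl}, we can compute $\gamma$ with $\|\Pi_{\cU_0}A\|_F\le\gamma\le2\|\Pi_{\cU_0}A\|_F\le4n\eta$. By \eqref{eq:smooth}, $\rad(\cU_0)\le5\eta+\gamma\le\max(2\gamma,C_0\eta)$.

If $\gamma=0$, no phases are needed. Otherwise, let $\cU_{i+1}$ be the result of a phase on $\cU_i$ at scale $\rho_i=2\gamma(1-\beta)^i$. We claim that $\rad(\cU_i)\le\max(\rho_i,C_0\eta)$ for all $i$. If $\rho_i\ge C_0\eta$, the inductive step is Lemma~\ref{lem:progress}. If not, the radius is already at most $C_0\eta$ and cannot increase.

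Stop when $(1-\beta)^i\le1/(8n)$, at which point $\rho_i\le\eta$. A last application of Lemma~\ref{lem:deflate}, analyzed with $\rho=C_0\eta$, gives the spectral bound.
\end{proof}

\subsection{Approximation in Hausdorff Distance}

Condition on the conclusion of Lemma~\ref{lem:subspace}, and let $U$ be an orthonormal basis of $\cU$. Fix an integer $r=\tO(k)$ with $r\ge\dim\cU$ and $r\ge10k\log N$. It now suffices to learn $\cK'=U^T\cK$.

Forming $U^TA$ directly would cost $r\cdot\nnz(A)$, so we sample. Sampling need not preserve the spectral bound on the noise, but it does preserve the following weaker norm.

\begin{definition}[Reduced Instance]
For a matrix $D$ and $s>0$, let
\[\|D\|_{[s]}=\min_{D=X+Y+Z}\Big(\max_j\|x_j\|+\frac{\|Y\|_2}{\sqrt s}+\frac1s\sum_j\|z_j\|\Big).\]
A matrix $B$ is an \emph{$(s,\xi)$-instance} if
\begin{enumerate}
\item[(i)] $\|B-P'\|_{[s]}\le\xi$ for some $P'$ with columns in $\cK'$, and
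\item[(ii)] each $U^TM_\ell$ is within $\xi$ of $\cC_s(B)$.
\end{enumerate}
\end{definition}

Deleting columns does not increase this norm, and $\|D\|_{[s/2]}\le2\|D\|_{[s]}$. Bounding the three summands separately gives
\begin{equation}\label{eq:mixed}
\|Dz\|\le\|D\|_{[s]}\qquad\text{for all }z\in\Lambda_s.
\end{equation}
Also, at most $(r+1)s$ columns of an $(s,\xi)$-instance are farther than $3\xi$ from $\cK'$. Indeed, in the best decomposition of $B-P'$, no column of $X$, at most $rs$ columns of $Y$, and at most $s$ columns of $Z$ have norm above $\xi$.

\begin{lemma}[Coordinates in the Subspace]\label{lem:coords}
A fast procedure returns, with probability $0.97$, an $(s,O(\eta))$-instance with at most $n$ columns, for a known integer $s\le2r^4$.
\end{lemma}
\begin{proof}
We produce a matrix $B$, indexed by a subset of $[n]$ that contains at least $s$ members of every $S_\ell$. It will satisfy (i) with the corresponding columns of $U^TP$. Property (ii) then follows from \eqref{eq:mixed} and assumption (2).

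\emph{Case 1: $m>2r^4$.} Let $s=r^3$. Keep each index independently with probability $2s/m<1/r$, and compute $b_j=U^Ta_j$ for the kept indices. This is fast. Every $S_\ell$ keeps at least $s$ members, except with probability $ke^{-s/4}<0.01$.

Call $j$ \emph{heavy} if $\|U^Te_j\|>r\eta$. Since $\|U^TE\|_F^2\le rm\eta^2$, the heavy columns of $U^TE$ have norms summing to at most $m\eta$. By Markov's inequality, with probability $0.99$ the kept heavy columns have norms summing to at most $200s\eta$. By Fact~\ref{fact:chernoff}, the other kept columns of $U^TE$ form a matrix of squared spectral norm at most $3s\eta^2+O(r^2\eta^2\log N)=O(s\eta^2)$. This proves (i).

\emph{Case 2: $m\le2r^4$.} Let $s=m$, and keep all columns. For $i\in[d]$, let
\[\pi_i=\min\big(1,\ 1/r+C\|U_{i,*}\|^2\log N\big).\]
Let $\Omega$ be diagonal, with independent entries equal to $1/\pi_i$ with probability $\pi_i$ and to $0$ otherwise. For a large constant $C$, Fact~\ref{fact:chernoff} applied to the rows with $\pi_i<1$ gives $U^T\Omega U\succeq I/4$. Compute
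\[B=(U^T\Omega U)^{-1}U^T\Omega A.\]
This is fast, because the expected cost of multiplying by the sampled rows is of order $r\sum_i\pi_i\nnz(A_{i,*})\le\nnz(A)+O(nr^2\log N)$.

The error is $D=B-U^TA=(U^T\Omega U)^{-1}U^T\Omega\,\Pi_\cU A$. Since $\|\Omega\|_2\le r$, Lemma~\ref{lem:subspace} gives
\[\|D\|_F^2\le r\cdot16r^2\cdot O(rm\eta^2)=O(r^8\eta^2).\]
By Fact~\ref{fact:jl}, $O(\log N)$ vector products with $B-U^TA$ estimate all column norms of $D$ to within a factor $2$. Take the $r^8$ indices with the largest estimates, or all indices if $n\le r^8$, and replace their columns by the exact values $U^Ta_j$. This costs $O(r^9d)$. Every other column has error at most $4\|D\|_F/r^4=O(\eta)$. Together with $\|U^TE\|_2\le\eta\sqrt s$, this proves (i).
\end{proof}

When $\delta$ is small, the instance may still have many columns. We reduce their number by reweighting, following Clarkson~\cite{Cla93}. His argument needs two changes here. Each relevant halfspace must be hit $s$ times, and some columns are far from $\cK'$.

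\begin{lemma}[Selecting Few Columns]\label{lem:select}
Let $B$ be an $(s,\xi)$-instance with $n'\le n$ columns, where $s$ is an integer. In time $n\poly(r,s)$, and without knowing $\xi$, one can select $\poly(r,s)$ columns that form an $(s/2,5\xi)$-instance with high probability.
\end{lemma}
\begin{proof}
Let $q=(r+1)s+1$ and $L=k(r+1)s$. We may assume $n'>q$. By (ii) and Carath\'eodory's theorem, there is a set $S^*$ of at most $L$ indices such that each $U^TM_\ell$ is within $\xi$ of $\cC_s(B[S^*])$. This set is used only in the analysis.

Give every index weight $1$, and perform $T=\lceil6L\ln(2n)\rceil$ rounds of the following.
\begin{enumerate}
\item Draw $O(Lq(r+s)\log N)$ indices independently, in proportion to their weights. Let $W$ consist of these indices and $1,\dots,s$. Put $\cC=\cC_s(B[W])$.
\item Compute $\dist(b_j,\cC)$ for all $j$. Let $V$ be the set of the $q$ farthest indices.
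\item For each $j\in V$ with $b_j\notin\cC$, let $u_j$ be the unit vector pointing to $b_j$ from its nearest point in $\cC$. Let $\tau_j$ be the $s$-th largest value of $\ip{u_j}{b_i}$ over $i\in W$. Put $I_j=\{i\notin W:\ip{u_j}{b_i}>\tau_j\}$.
\item Double the weight of every index in $\bigcup_jI_j$.
\end{enumerate}
Return the union of all the sets $W$ and $V$. The bounds on size and time are immediate.

Each $I_j$ is the set of indices in an open halfspace, with fewer than $s$ indices removed. By Sauer's lemma, there are at most $(n+1)^{r+1+s}$ sets of this form. With high probability, the sample meets every one of them whose relative weight exceeds $1/(2Lq)$. The sample misses $I_j$, so each round multiplies the total weight by at most $1+1/(2L)$.

If every round doubled a member of $S^*$, we would have $2^{T/L}\le ne^{T/(2L)}$, contrary to the choice of $T$. Fix a round that doubles no member of $S^*$. For each $u_j$ in that round, adding $S^*$ to $W$ does not change the $s$ largest values of $\ip{u_j}{b_i}$. Therefore
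\[\max_{x\in\cC}\ip{u_j}x\ge\max_{x\in\cC_s(B[S^*])}\ip{u_j}x\ge\max_{x\in\cK'}\ip{u_j}x-\xi.\]
Since $|V|>(r+1)s$, some $j\in V$ has $\dist(b_j,\cK')\le3\xi$. For this $j$, either $b_j\in\cC$ or
\[\dist(b_j,\cC)=\ip{u_j}{b_j}-\max_{x\in\cC}\ip{u_j}x\le4\xi.\]
Hence every column outside $V$ is within $4\xi$ of $\cC$.

Now take $z\in\Lambda_s$ with $\|Bz-U^TM_\ell\|\le\xi$. In the sum $Bz$, replace each column outside $V$ by its nearest point in $\cC$. This moves the sum by at most $4\xi$. The result is a convex combination of columns in $W\cup V$ with all weights at most $2/s$. So (ii) holds with parameters $(s/2,5\xi)$. Property (i) holds with $(s/2,2\xi)$.
\end{proof}

\begin{lemma}[Denoising]\label{lem:denoise}
Let $B$ be an $(s,\xi)$-instance. Let $Q$ minimize $\|B-Q\|_{[s]}$ over all matrices whose columns lie in $\cC_s(B)$. Then $d_H(\conv Q,\cK')\le3\xi$.
\end{lemma}
\begin{proof}
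By (i) and \eqref{eq:mixed}, every point of $\cC_s(B)$ is within $\xi$ of $\cK'$. The same is then true of $\conv Q$.

By (ii) and convexity, each column of $P'$ can be moved into $\cC_s(B)$ by a step of length at most $\xi$. The resulting matrix is feasible, so $\|B-Q\|_{[s]}\le2\xi$. If $z\in\Lambda_s$ satisfies $\|Bz-U^TM_\ell\|\le\xi$, then \eqref{eq:mixed} gives $\|Qz-U^TM_\ell\|\le3\xi$. Thus every vertex of $\cK'$, and hence every point of $\cK'$, is within $3\xi$ of $\conv Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:haus}]
Apply Lemmas~\ref{lem:subspace}, \ref{lem:coords}, \ref{lem:select} and~\ref{lem:denoise} in order. The last step is a semidefinite program of size $\poly(r)$. Map its output to $\R^d$ by $U$. Since $d_H(U\cK',\cK)\le C_0\eta$, the resulting hull is within Hausdorff distance $\xi=O(\eta)$ of $\cK$. If the run exceeds $100$ times the bound on its expected time, stop it and return $\{0\}$. A run then succeeds with probability at least $0.9$.

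Perform $O(\log N)$ independent runs. With high probability, more than half succeed. The Hausdorff distances between their hulls can be computed by small quadratic programs in the span of all the outputs. Choose the output whose median distance to all the outputs is smallest. This median is at most $2\xi$, so the chosen hull is within $2\xi$ of a successful one, and within $3\xi$ of $\cK$.
\end{proof}

\subsection{Recovering the Vertices}\label{sec:round}

The following notion covers both of our separation assumptions. Let $k\ge2$ and $\Delta=\diam\cK$.

\begin{definition}[Exposed Polytope]
We say that $\cK$ is \emph{$(h,\kappa)$-exposed} if there are vectors $f_1,\dots,f_k$ of norm at most $1/h$ such that
\[1\le\ip{f_\ell}{M_\ell-M_i}\le\kappa\qquad\text{for all }i\ne\ell.\]
\end{definition}

The property persists if we decrease $h$ or increase $\kappa$. It implies $h\le\Delta$, and we may always assume $\kappa\le\Delta/h$.

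Let $Q$ be a finite set whose hull $D=\conv Q$ satisfies $d_H(D,\cK)\le\xi$. Fix points $x_\ell\in D$ with $\|x_\ell-M_\ell\|\le\xi$. For each $x\in D$, fix a probability vector $\lambda(x)$ with $\|x-\sum_i\lambda_i(x)M_i\|\le\xi$.

For a unit vector $u$, let $\dep_u(x)=\max_{y\in D}\ip u{y-x}$. This function is affine in $x$ and nonnegative on $D$. The \emph{cap of depth $H$} in direction $u$ is $\{x\in D:\dep_u(x)\le H\}$. For all $u$ and all $x\in D$,
\begin{equation}\label{eq:depth}
\min_i\dep_u(x_i)\le2\xi,\qquad\dep_u(x)\ge\sum_i\lambda_i(x)\dep_u(x_i)-2\xi.
\end{equation}
The second bound holds because $\|x-\sum_i\lambda_i(x)x_i\|\le2\xi$. The first follows by applying the second at a point of depth $0$.

Any $k$ disjoint caps certify a solution, however they were found.

\begin{lemma}[Recovery from Disjoint Caps]\label{lem:sound}
Suppose that the caps of depth $H\ge2\xi$ in directions $u_1,\dots,u_k$ are pairwise disjoint. Let $\widehat M_\ell$ maximize $\ip{u_\ell}\cdot$ over $Q$. Then, after reordering, $\|\widehat M_\ell-M_\ell\|\le\xi+2\xi\Delta/H$ for all $\ell$.
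\end{lemma}
\begin{proof}
By \eqref{eq:depth}, each cap contains some $x_i$. There are $k$ disjoint caps, so each contains exactly one. Reorder so that cap $\ell$ contains $x_\ell$. Then \eqref{eq:depth} gives $0\ge(1-\lambda_\ell(\widehat M_\ell))H-2\xi$. The claim follows because $\|\widehat M_\ell-M_\ell\|\le\xi+(1-\lambda_\ell(\widehat M_\ell))\Delta$.
\end{proof}

\begin{lemma}[Finding Disjoint Caps]\label{lem:caps}
Suppose that $\cK$ is $(h,\kappa)$-exposed and $\xi\le h/(3600\kappa)$. Given $Q$, $h$ and $\kappa$, one can find in time $d\poly(|Q|)$ a set of $k$ directions whose caps of depth $h/8$ are pairwise disjoint.
\end{lemma}
\begin{proof}
Let $\|\cdot\|_*$ be the norm with unit ball $\{x-y+z:x,y\in D,\ \|z\|\le h\}$. Put $t=1/(100\kappa)$ and $\epsilon=\xi/h\le t/36$. Call $x\in Q$ a \emph{loner} if its Euclidean distance from $\conv\{q\in Q:\|q-x\|_*>t\}$ is at least $th/2$. The procedure is as follows.
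\begin{enumerate}
\item Choose a maximal family $y_1,y_2,\dots$ of loners with pairwise $\|\cdot\|_*$-distances greater than $4t$.
\item Let $Q_i=\{q\in Q:\|q-y_i\|_*\le3t\}$.
\item Let $u_\ell$ be the unit vector pointing to $y_\ell$ from its nearest point in $\conv\bigcup_{i\ne\ell}Q_i$.
\end{enumerate}
Each step consists of convex programs in the span of $Q$.

\emph{Properties of the norm.} Let $g_\ell(x)=\ip{f_\ell}{M_\ell-x}$. For $x\in D$, we have $1-\lambda_\ell(x)-\epsilon\le g_\ell(x)\le\kappa+\epsilon$. Hence $|\ip{f_\ell}v|\le(\kappa+2\epsilon+1)\|v\|_*$ for all $v$. Also $\|M_i-M_\ell\|_*\le1$, since $2\xi\le h$. So $\|x-M_\ell\|_*\le1-\lambda_\ell(x)+\epsilon$ for $x\in D$. In summary,
\begin{equation}\label{eq:norm}
|\ip{f_\ell}v|\le3\kappa\|v\|_*,\qquad\|x-M_\ell\|_*\le g_\ell(x)+2\epsilon\quad(x\in D).
\end{equation}
In particular, distinct vertices are at $\|\cdot\|_*$-distance at least $1/(3\kappa)>33t$.

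Write $x_\ell$ as the mean of a distribution $\pi_\ell$ on $Q$, and let $G_\ell=\{q\in Q:g_\ell(q)\le7\epsilon\}$. The function $g_\ell+\epsilon$ is nonnegative on $Q$, and its mean under $\pi_\ell$ is at most $2\epsilon$. So $\pi_\ell(G_\ell)\ge3/4$. By \eqref{eq:norm}, each $q\in G_\ell$ has $\|q-M_\ell\|_*\le9\epsilon$.

\emph{Every $x\in G_\ell$ is a loner.} If $\|q-x\|_*>t$, then $\|q-M_\ell\|_*>t-9\epsilon$. By \eqref{eq:norm}, $g_\ell(q)-g_\ell(x)\ge t-18\epsilon\ge t/2$. Since $\|f_\ell\|\le1/h$, the hull of all such $q$ is at distance at least $th/2$ from $x$.

\emph{Every loner $x$ is near a vertex.} There is a unit vector $u$ such that $\dep_u(q)\ge th/2$ whenever $\|q-x\|_*>t$. By \eqref{eq:depth}, some $x_\ell$ has depth at most $2\xi$. By Markov's inequality, the points $q$ with $\|q-x\|_*>t$ have $\pi_\ell$-measure at most $4\epsilon/t\le1/9$. So some $q\in G_\ell$ has $\|q-x\|_*\le t$, and hence $\|x-M_\ell\|_*\le2t$.

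\emph{The caps are disjoint.} Two loners near the same vertex are at distance at most $4t$. Two loners near different vertices are at distance more than $29t$. The family in step 1 thus has exactly $k$ members, which we number so that $\|y_\ell-M_\ell\|_*\le2t$. Then $G_i\subseteq Q_i$, and $\|q-M_i\|_*\le5t$ for $q\in Q_i$.

For $i\ne\ell$ and $q\in Q_i$, \eqref{eq:norm} gives
\[g_\ell(q)-g_\ell(y_\ell)\ge1-15\kappa t-6\kappa t=0.79.\]
So $y_\ell$ is at distance at least $0.79h$ from the hull in step 3, and $\dep_{u_\ell}(q)\ge0.79h$ for all such $q$. Averaging over $\pi_i$ gives $\dep_{u_\ell}(x_i)\ge h/2$.

Now let $x$ lie in the cap of depth $h/8$ in direction $u_\ell$. By \eqref{eq:depth}, $1-\lambda_\ell(x)\le1/4+4\epsilon<1/2$. This cannot hold for two values of $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:convex}]
Compute $Q$ by Theorem~\ref{thm:haus}, so that $\xi=O(\eta)$. We first show that if $\cK$ is $(h,\kappa)$-exposed and $\xi\le h/(14400\kappa)$, then we can recover the vertices to error $33\xi\Delta/h$ without knowing $h$ or $\kappa$.

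For $a=0,1,2,\dots$ and $b=0,\dots,a+1$, run the procedure of Lemma~\ref{lem:caps} with $\hat h=2^{-a}\diam D$ and $\hat\kappa=2^b$. Accept the first run that yields $k$ directions whose caps of depth $\hat h/8$ are pairwise disjoint. This can be checked by linear programming.

Since $\diam D\ge\Delta/2\ge h/2$, the first $a$ with $\hat h\le h$ has $\hat h\ge h/2$. For this $a$, we have $\kappa\le\Delta/h\le2^{a+1}$, so some $\hat\kappa$ lies in $[\kappa,2\kappa]$. Lemma~\ref{lem:caps} applies to this pair. We therefore accept after $O(\log^2(2\Delta/h))$ runs, with caps of depth at least $h/16\ge2\xi$. Lemma~\ref{lem:sound} gives error at most $\xi+32\xi\Delta/h\le33\xi\Delta/h$.

For Theorem~\ref{thm:main}, let $w_\ell$ be the component of $M_\ell$ orthogonal to the other vertices, and put $f_\ell=w_\ell/\|w_\ell\|^2$. This shows that $\cK$ is $(\alpha R,1)$-exposed. Assumption (3) gives the required bound on $\xi$. Since $\Delta\le2R$, the error is $O(\eta/\alpha)$.

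For Corollary~\ref{cor:convex}, there is a unit vector $w_\ell$ with $\alpha\Delta\le\ip{w_\ell}{M_\ell-M_i}\le\Delta$ for all $i\ne\ell$. Taking $f_\ell=w_\ell/(\alpha\Delta)$ shows that $\cK$ is $(\alpha\Delta,1/\alpha)$-exposed. The hypothesis $\eta\le c\alpha^2\Delta$ gives the required bound on $\xi$, and the error is again $O(\eta/\alpha)$.
\end{proof}

\section{Optimality and the Connection to Spectral Low-Rank Approximation}

We first show that the data do not determine the vertices more accurately than Theorem~\ref{thm:main} recovers them.

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
Let $d\ge k\ge3$, $0<\alpha\le1/4$, $\sigma>0$ and $n\ge(k+1)\lceil\delta n\rceil$. There are two simplices with $R=1$ that satisfy assumptions (1) and (2) for the same matrices $A$ and $P$, such that no output has error at most $\frac13\min(\eta/\alpha,1/2)$ for both.
\end{theorem}
\begin{proof}
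Let $t=\min(\eta/\alpha,1/2)$, and let $v_1,\dots,v_k$ be orthonormal. The first simplex has vertices $M_\ell=v_\ell$ for $\ell\ne3$, and $M_3=(v_1+v_2)/2+2\alpha v_3$. The second replaces $M_3$ by $M_3'=(1-t)M_3+tv_1$, and is contained in the first.

In both simplices, the third vertex has the form $xv_1+yv_2+zv_3$, with norm at most $1$ and $z\ge\alpha$. The dual basis consists of $v_1-(x/z)v_3$, $v_2-(y/z)v_3$, $v_3/z$, and $v_\ell$ for $\ell>3$. These vectors have norm at most $1/z\le1/\alpha$, which proves (1).

The point $w=(M_3'+tv_2)/(1+t)$ lies in both simplices, and $\|w-M_3\|=4\alpha t/(1+t)\le4\eta$. Let $A=P$ contain $m$ copies of $w$ and of each vertex of the second simplex. Fill the remaining columns with $v_1$. Then (2) holds for both simplices.

Finally, $M_3$ is at distance at least $t/\sqrt2>2t/3$ from every vertex of the second simplex. So no output has error at most $t/3$ for both.
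\end{proof}

Thus error $\Omega(\eta/\alpha)$ is unavoidable. Moreover, once $\eta\ge\alpha R/2$, no algorithm can guarantee error $R/6$, while the zero vectors already achieve error $R$. In this sense assumption (3) is also tight.

Bakshi et al.\ \cite{BBKWZ21} motivate \eqref{eq:ssv} by arguing that an input-sparsity algorithm without it would yield a faster algorithm for spectral low-rank approximation. Theorem~\ref{thm:main} is consistent with their formal result. That result concerns one distribution of block models, and its conclusion has the additive term $n^{-1/3}\|A-A_k\|_F^2$. It is not a reduction from spectral approximation of arbitrary matrices.

Our subspace passes within $O(\eta)$ of every vertex, yet we bound its spectral residual only by $O(\eta\sqrt{km\log N})$. This exceeds the noise bound $\eta\sqrt m$ by a factor $\sqrt{k\log N}$. We therefore make no claim about constant-factor spectral low-rank approximation in input-sparsity time. Our results show that a latent simplex can be learned optimally without it.

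\end{document}
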